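\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem*{problem}{Problem formulation}

\newcommand{\pk}[1]{\lvert #1\rvert_{\mathcal{L}_\infty}}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{A Short Proof of a Disturbance Certificate for Power Systems under Frequency Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A power grid has to absorb uncertain injections while keeping its angle differences and frequencies within limits. Lee, Aolaritei, Vu and Turitsyn gave a sufficient condition for this, for a swing-equation model that starts at equilibrium and whose linearization has integrable impulse responses. They derived it from $M$-matrix theory and a small-gain theorem. In this paper, we prove their certificate under the same assumptions with a single linear estimate. We saturate the argument of the nonlinearity at the proposed angle limits, and the certificate then says that the saturation never acts. The proof also allows equality in the angle condition, and the other two stability theorems of Lee \emph{et al.} follow as corollaries.
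\end{abstract}

\section{Introduction}
Variable generation and the tripping of units expose a power grid to disturbances whose size can be estimated but whose waveform is unknown. If the resulting swings are too large, generators lose synchronism or frequency relays disconnect equipment. An operator therefore needs a guarantee that covers every disturbance below a given magnitude.

Lee, Aolaritei, Vu and Turitsyn \cite{lee19} provide one by writing the grid as a Lur'e system. Their main result \cite[Thm.~3]{lee19} states that two vector inequalities between gains imply Constrained Input Constrained Output (CICO) stability: starting from equilibrium, the angle differences and the frequencies stay within prescribed bounds.\footnote{Theorem numbers and comments on proofs refer to the arXiv version of \cite{lee19}.} Related work treats the problem with Lyapunov functions \cite{aolaritei18}, or replaces the frequency bounds by temporal-logic requirements \cite{monir25}. The difficulty in proving the certificate is that the bound on the nonlinearity is valid only while the angles respect their limits, which is the very thing to be shown.

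The earlier techniques relevant to this difficulty fall into three groups. The first is small-gain analysis \cite{zames66}, including its local versions \cite{hilborne22}. The proof in \cite{lee19} belongs here. It passes through a characterization of $M$-matrices \cite{plemmons77}, a global small-gain theorem, and an intermediate local theorem. The second group consists of comparison arguments for differential and integral inequalities \cite{nohel62,lak69}, where one typically examines the first time at which a bound is reached. The componentwise bounds of Kofman, Haimovich and Seron \cite{kofman07,haimovich13} are the closest results of this kind known to us; their local condition also asks that a monotone map send some vector strictly below itself. The third group is the method of lower and upper solutions for boundary value problems \cite{decoster06,cabada11}. There one truncates the nonlinearity, solves the modified problem, and checks that the solution lies where nothing was modified.

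In this paper, we apply the truncation device of the third group to the certificate of \cite{lee19}. Neither the device nor the certificate is ours. What we add is the observation that the certificate is precisely the linear gain estimate for the truncated system.

For the model of \cite{lee19}, with zero initial state and finite linear gains, this has three consequences. First, the CICO theorem gets a direct proof of a few lines, with no spectral radius, matrix inverse, small-gain theorem or exit time. The only tools are variation of constants and the unique solvability of Lipschitz differential equations, and these are already needed to define the gains and the input-output map. Second, the strict inequality in the certificate can be weakened to a non-strict one. Third, Theorems 1 and 2 of \cite{lee19}, which are steps toward the main theorem there, become special cases of it.

Section II describes the model and the problem, and Section III collects the definitions and the two standard tools. The proof is in Section IV. Section V works out an example, and Section VI concludes.

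\section{System Model and Problem Formulation}
We use the setting of \cite{lee19}. The network has $n$ buses, of which $m$ are generators, and $\ell$ lines. Its incidence matrix $E\in\mathbf{R}^{n\times\ell}$ has generator rows $E_G$ and load rows $E_L$. Absolute values, inequalities and trigonometric functions act entry by entry, and $\rho(\cdot)$ is the spectral radius.

\subsection{Power System Model}
With lossless lines and constant voltage magnitudes, the bus angles $\delta=(\delta_G,\delta_L)$ and the mechanical powers $p$ obey
\begin{equation}
\begin{aligned}
M\ddot\delta_G+D_G\dot\delta_G+E_G\Phi\sin(E^T\delta)&=p,\\
D_L\dot\delta_L+E_L\Phi\sin(E^T\delta)&=P_L+u_L,\\
T\dot p+p+R^{-1}\dot\delta_G&=P_G+u_G.
\end{aligned}
\label{eq:swing}
\end{equation}
The positive diagonal matrices $M$, $D_G$ and $D_L$, $T$, $R$, and $\Phi$ hold the inertias, dampings, governor time constants, droops and line couplings. The injections $P_G$ and $P_L$ are constant, and $u=(u_G,u_L)$ is the disturbance.

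\subsection{Lur'e System Representation}
Fix an equilibrium $(\delta^*,p^*)$ of \eqref{eq:swing} for $u=0$, and put $\varphi^*=E^T\delta^*$. Take the state
\[
x=(\delta_G-\delta_G^*,\ \dot\delta_G,\ \delta_L-\delta_L^*,\ p-p^*)
\]
and the outputs $y=\dot\delta_G$ and $z=E^T\delta-\varphi^*$. Define $\psi(z)=(\psi_i(z_i))_{i=1}^{\ell}$ by
\[
\psi_i(s)=\sin(\varphi_i^*+s)-\sin\varphi_i^*-s\cos\varphi_i^*.
\]
Substituting $\sin(E^T\delta)=\sin\varphi^*+\diag(\cos\varphi^*)z+\psi(z)$ into \eqref{eq:swing} and subtracting the equilibrium equations gives
\begin{subequations}
\label{eq:lure}
\begin{align}
\dot x&=Ax+B_uu+B_vv,\qquad x(0)=0,\label{eq:lin}\\
y&=C_yx,\qquad z=C_zx,\label{eq:out}\\
v&=\psi(z),\label{eq:fb}
\end{align}
\end{subequations}
with constant matrices. As in \cite{lee19}, the grid starts at the equilibrium.

The entries of these matrices play no role below, and $A$ need not be Hurwitz. About the nonlinearity we use only that each $\psi_i$ vanishes at $0$ and is globally Lipschitz; here $|\psi_i'|\le2$.

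\subsection{Problem Formulation}
All signals are measurable functions on $[0,\infty)$, so steps are allowed. For a signal $w$, let $\pk{w}$ be the \emph{vector} with entries $\sup_{t\ge0}|w_i(t)|$.

\begin{problem}
Give conditions on nonnegative vectors $\bar u\in\mathbf{R}^n$, $\bar z\in\mathbf{R}^\ell$ and $\bar y\in\mathbf{R}^m$ under which the response of \eqref{eq:lure} to every disturbance with $\pk{u}\le\bar u$ satisfies $\pk{z}\le\bar z$ and $\pk{y}\le\bar y$.
\end{problem}

\section{Definitions and Preliminaries}
The stability notions and the gains are those of \cite{lee19}.

\begin{definition}
The system \eqref{eq:lure} is
\begin{itemize}
\item \emph{Bounded Input Bounded Output (BIBO) stable} if $y$ is bounded whenever $u$ is;
\item \emph{Constrained Input Bounded Output (CIBO) stable}, with input constraint $\bar u$, if $y$ is bounded whenever $\pk{u}\le\bar u$;
\item \emph{CICO stable} for the output constraint $\bar y$, with input constraint $\bar u$, if $\pk{y}\le\bar y$ whenever $\pk{u}\le\bar u$.
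\end{itemize}
\end{definition}

For $\bar z\ge0$, the \emph{nonlinear gain} $\gamma_\psi(\bar z)$ is the diagonal matrix with entries
\[
\gamma_\psi(\bar z)_{ii}=\sup_{0<|s|\le\bar z_i}\left|\frac{\psi_i(s)}{s}\right|,
\]
taken to be $0$ if $\bar z_i=0$. We write $\gamma_\psi$, without an argument, when the supremum is over all $s\ne0$. These gains are finite because $\psi_i$ is Lipschitz and $\psi_i(0)=0$. By definition, for $\zeta\in\mathbf{R}^\ell$,
\begin{equation}
|\zeta|\le\bar z\quad\Longrightarrow\quad|\psi(\zeta)|\le\gamma_\psi(\bar z)\bar z .
\label{eq:sector}
\end{equation}

For $a\in\{y,z\}$ and $b\in\{u,v\}$, the impulse responses and the \emph{linear gains} are the matrices
\[
h_{a,b}(t)=C_ae^{At}B_b,\qquad
\gamma_{a,b}=\int_0^\infty|h_{a,b}(t)|\,dt .
\]
The two lemmas below are textbook facts. We include their proofs to keep the paper self-contained.

\begin{lemma}
\label{lem:lin}
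Let the linear gains be finite. If $\pk{u}\le\bar u$ and $\pk{v}\le\bar v$, then each output $a\in\{y,z\}$ of the linear system \eqref{eq:lin}--\eqref{eq:out} satisfies $\pk{a}\le\gamma_{a,u}\bar u+\gamma_{a,v}\bar v$.
\end{lemma}
\begin{proof}
Apply the triangle inequality to the variation of constants formula
\[
a(t)=\int_0^t\big[h_{a,u}(s)u(t-s)+h_{a,v}(s)v(t-s)\big]\,ds.\qedhere
\]
\end{proof}

\begin{lemma}[\textbf{Picard--Lindel\"of}]
\label{lem:ode}
If $f:\mathbf{R}^N\to\mathbf{R}^N$ is globally Lipschitz and $g$ is a bounded signal, then $\dot x=f(x)+g(t)$, $x(0)=0$, has exactly one solution on $[0,\infty)$. Here a solution is a continuous function with $x(t)=\int_0^t[f(x(s))+g(s)]\,ds$.
\end{lemma}
\begin{proof}
Let $L>0$ be a Lipschitz constant of $f$. On $C([0,\tau];\mathbf{R}^N)$ with Bielecki's norm $\max_te^{-2Lt}\|x(t)\|$ \cite{bielecki56}, the integral defines a contraction, since $e^{-2Lt}\int_0^tLe^{2Ls}ds\le\frac12$. So there is exactly one solution on each interval $[0,\tau]$.
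\end{proof}

In particular, \eqref{eq:lure} has exactly one response to each bounded disturbance.

\section{Input-Output Stability Analysis}
The following theorem is \cite[Thm.~3]{lee19}, except that \eqref{eq:cz} is required to be strict there.

\begin{theorem}[\textbf{CICO Certificate}]
\label{thm:main}
Let the linear gains be finite, and let $\bar u,\bar z,\bar y\ge0$ satisfy
\begin{subequations}
\label{eq:cert}
\begin{align}
\gamma_{z,u}\bar u+\gamma_{z,v}\gamma_\psi(\bar z)\bar z&\le\bar z,\label{eq:cz}\\
\gamma_{y,u}\bar u+\gamma_{y,v}\gamma_\psi(\bar z)\bar z&\le\bar y.\label{eq:cy}
\end{align}
\end{subequations}
Then the response of \eqref{eq:lure} to every $u$ with $\pk{u}\le\bar u$ satisfies $\pk{z}\le\bar z$ and $\pk{y}\le\bar y$. In particular, \eqref{eq:lure} is CICO stable for $\bar y$, with input constraint $\bar u$.
\end{theorem}

\begin{proof}
Let $\sat:\mathbf{R}^\ell\to\mathbf{R}^\ell$ clip the $i$-th coordinate to $[-\bar z_i,\bar z_i]$. Keep the input $u$, and replace the feedback \eqref{eq:fb} by $v=\psi(\sat(z))$. This feedback is globally Lipschitz, so by Lemma~\ref{lem:ode} the modified system has a solution $\tilde x$, with signals $\tilde y,\tilde z,\tilde v$.

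Whatever $\tilde z$ is, \eqref{eq:sector} gives $\pk{\tilde v}\le\gamma_\psi(\bar z)\bar z$. Hence, by Lemma~\ref{lem:lin} and \eqref{eq:cert},
\[
\pk{\tilde z}\le\bar z,\qquad\pk{\tilde y}\le\bar y .
\]
The first bound says that $\sat(\tilde z(t))=\tilde z(t)$ for all $t$. So $\tilde x$ solves the original system \eqref{eq:lure}, and $\tilde x=x$ by uniqueness.
\end{proof}

\begin{remark}
\label{rem:source}
The proof of \cite[Thm.~2]{lee19}, on which the main theorem there rests, uses the inequality $\pk{v}\le\gamma_\psi(\bar z)\pk{z}$ and then inverts $I-\gamma_{z,v}\gamma_\psi(\bar z)$. The definition of $\gamma_\psi(\bar z)$ supplies that inequality only once $\pk{z}\le\bar z$ is known, so a further step is needed there (see Section~\ref{sec:need}). The question does not arise above, because the saturated feedback is bounded along every trajectory.
\end{remark}

\begin{remark}
The customary way to supply that step, in the style of \cite{lak69}, is to suppose that some $|z_i|$ reaches $\bar z_i$, choose the first such time, and obtain a contradiction from a finite-horizon form of Lemma~\ref{lem:lin}. That route is also short. However, its contradiction comes from strictness in \eqref{eq:cz}, and the frequency bound is obtained afterwards in a second step. Saturation gives both bounds at once, on the whole time axis, and includes the case of equality.
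\end{remark}

The other two theorems of \cite{lee19} correspond to particular choices of $\bar y$ and $\bar z$. The first corollary contains \cite[Thm.~2]{lee19}.

\begin{corollary}[\textbf{CIBO Certificate}]
If the linear gains are finite and $\bar u,\bar z\ge0$ satisfy \eqref{eq:cz}, then \eqref{eq:lure} is CIBO stable with input constraint $\bar u$, and $\pk{u}\le\bar u$ implies $\pk{z}\le\bar z$.
\end{corollary}
\begin{proof}
Take $\bar y$ equal to the left side of \eqref{eq:cy}.
\end{proof}

The second is \cite[Thm.~1]{lee19}, with the same closed-loop gain.

\begin{corollary}[\textbf{Small-Gain Theorem}]
If the linear gains are finite and $K=\gamma_{z,v}\gamma_\psi$ has $\rho(K)<1$, then \eqref{eq:lure} is BIBO stable, and for every bounded $u$,
\[
\pk{y}\le\big[\gamma_{y,u}+\gamma_{y,v}\gamma_\psi(I-K)^{-1}\gamma_{z,u}\big]\pk{u}.
\]
\end{corollary}
\begin{proof}
Take $\bar u=\pk{u}$,
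\[
\bar z=(I-K)^{-1}\gamma_{z,u}\bar u=\sum_{k\ge0}K^k\gamma_{z,u}\bar u\ge0,
\]
and $\bar y=\gamma_{y,u}\bar u+\gamma_{y,v}\gamma_\psi\bar z$. With $\gamma_\psi$ in place of $\gamma_\psi(\bar z)$, both conditions in \eqref{eq:cert} are equalities. Since $\gamma_\psi(\bar z)\le\gamma_\psi$, Theorem~\ref{thm:main} applies.
\end{proof}

\begin{remark}
If $(\bar u,\bar z,\bar y)$ satisfies \eqref{eq:cert}, then so does $(\lambda\bar u,\lambda\bar z,\lambda\bar y)$ for $0<\lambda\le1$, because $\gamma_\psi(\lambda\bar z)\le\gamma_\psi(\bar z)$. One certificate therefore yields CICO stability for every output constraint with positive entries, with a positive multiple of $\bar u$ as the input constraint.
\end{remark}

\section{Example}
Consider one load bus tied to an infinite bus, with unit parameters and no scheduled injection:
\[
\dot\delta+\sin\delta=u,\qquad\delta(0)=0 .
\]
This has the form \eqref{eq:lure} with $x=z=\delta$, $A=B_v=-1$, $B_u=1$ and $\psi(s)=\sin s-s$. There is no generator, so we omit $y$. The linear gains are $\gamma_{z,u}=\gamma_{z,v}=1$. For $0<\bar z\le\pi$ we have $\gamma_\psi(\bar z)=1-(\sin\bar z)/\bar z$, and \eqref{eq:cz} reads
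\[
\bar u\le\sin\bar z .
\]

\subsection{The Case of Equality}
With $\bar z=\pi/2$, every disturbance of magnitude at most $1$ is certified. This is the exact threshold, since a constant $u>1$ gives $\dot\delta\ge u-1$ and the angle grows without bound. The strict condition certifies every $\bar u<1$ but not $\bar u=1$, because for all $\bar z>0$,
\[
\bar z-\gamma_\psi(\bar z)\bar z\le\bar z-|\psi(\bar z)|=\sin\bar z\le1 .
\]

\subsection{Gain Inequalities Alone Do Not Suffice}
\label{sec:need}
The pair $\bar u=1/2$, $\bar z=\pi/2$ satisfies \eqref{eq:cz} strictly. The constant signals $u=0$, $z=\pi$, $v=-\pi$ satisfy both $v=\psi(z)$ and
\[
\pk{z}\le\gamma_{z,u}\pk{u}+\gamma_{z,v}\pk{v},
\]
yet $\pk{z}>\bar z$. These signals describe the unstable equilibrium rather than the response from $\delta(0)=0$, so they do not contradict the theorem. They do show that the angle bound cannot be deduced from these two relations and the certificate alone. Some further property of the dynamics has to be used, and in our proof it is the existence and uniqueness of solutions.

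\section{Conclusion}
For a grid model that starts at equilibrium and has finite linear gains, the certificate of Lee, Aolaritei, Vu and Turitsyn guarantees that a saturation placed at the angle limits changes nothing. Reading it this way proves their CICO theorem with one linear estimate, and their CIBO and small-gain theorems follow. It also shows that the strict constraint in their optimization problem for the disturbance bound may be replaced by a non-strict one without losing the guarantee.

\end{document}
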